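# INFERENCE ON LINEAR FUNCTIONALS UNDER EQUAL MARGINALS WHEN THE EFFICIENCY BOUND IS ZERO: THE RATE $n^{-3/4}$

Claude

*Autonomous unpublished manuscript*

We study the mean of a bounded function of a pair $(X,Y)$ that is known only to have equal marginals. If $Y=T(X)$ for an ergodic map $T$, the efficiency bound is zero. Assuming that the centered integrand is a nonzero reverse martingale difference plus the coboundary of a bounded function, we show that the best rate for local minimax estimation and for honest confidence bounds is $n^{-3/4}$. We find the exact constant for one-sided bounds in two cases, one typical of expanding maps and one for invertible maps. The constants differ by the factor $6^{1/4}$. We then let $T$ be an unknown circle map near the doubling map, observed without error, and take a nondegenerate Lipschitz integrand. The rate $n^{-3/4}$ is attainable over a Gevrey class if and only if its order is at most two. Under finite smoothness the best rate is $(n\log n)^{-1/2}$.

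*AMS subject classifications.* Primary 62G15, 62G20; secondary 37A50.

*Key words and phrases.* Equal marginals, honest confidence bound, penalized least squares, coboundary, taut string.

**1. Introduction.** We observe independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$, each distributed as $(X,Y)$, where $X$ and $Y$ take values in a Euclidean space. Their distribution $Q$ is known to lie in the set $\mathcal Q$ of all distributions with equal marginals. For a bounded measurable $\psi$ put $\theta(P)=\int\psi\,dP$. Our target is $\theta=\theta(Q)$.

Each bounded measurable function $a$ gives an estimator

$$\hat\theta_n(a)=\frac1n\sum_{j=1}^n\big(\psi(X_j,Y_j)-a(X_j)+a(Y_j)\big)\tag{1.1}$$

that is unbiased throughout $\mathcal Q$. Peng and Schick (2005) identified the smallest variance in this class as the efficiency bound and attained it by least squares. Peng and Schick (2004) give a minimum chi-square version, following Bickel, Ritov and Wellner (1991). The least squares theory requires, among other things, that the correlation of $a(X)$ and $a(Y)$ stay away from $\pm1$.

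One motivation for the model is that $X$ and $Y$ may be consecutive states of a stationary ergodic time series. Suppose that this series happens to be deterministic, so that $Y=T(X)$. By the mean ergodic theorem, the variance of the summands in (1.1) can then be made arbitrarily small. The efficiency bound is zero and no longer describes the attainable accuracy. *How much are equal marginals worth at such a distribution?*

The question is meaningful only for procedures that do not take determinism on trust. Fix $0<\alpha<\gamma<1$. We call a sequence of statistics $U_n$ an *honest* upper confidence bound if

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal Q}P^n\big(U_n<\theta(P)\big)\le\alpha .\tag{1.2}$$

We measure its accuracy by the $\gamma$-quantile of $U_n-\theta$ under $Q$. Lower confidence bounds are obtained from $-\psi$.

We assume that the sums of $\psi-\theta$ along the series are, up to a bounded term, reverse martingales with variance $\sigma^2>0$ per step. The best quantile is then of order $n^{-3/4}$. In two main cases it is asymptotic to $\Delta_*n^{-3/4}$, where

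$$\Delta_*=2\Big(c\,\max_{\mu>0}\ \mu\log\frac{\Phi(z_\gamma-\mu)}{\alpha}\Big)^{1/2}.\tag{1.3}$$

Here $\Phi$ is the standard normal distribution function and $z_\gamma=\Phi^{-1}(\gamma)$. We have $c=\pi\sigma^2$ in the case typical of expanding maps, and $c=\pi\sigma^2/\sqrt6$ if $T$ is invertible.

The exponent comes from a trade-off. A function $a$ with range $r$ can reduce the standard error of (1.1) to about $c/(r\sqrt n)$. However, the sample cannot exclude mass of order $1/n$ off the graph of $T$, where the summands may be as large as $r$. This costs $r/n$, and the two terms balance when $r$ is of order $n^{1/4}$.

The optimal $a$ depends on $T$, so we also ask whether it can be learned. For Lipschitz $\psi$ with $\sigma>0$ at the doubling map, and for classes of circle maps near that map, we obtain the following minimax rates for honest bounds.

| Smoothness of the unknown map | Rate $\delta_n$ |
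|---|---|
| Gevrey of order $1\le\beta\le2$ ($\beta=1$ is analytic) | $n^{-3/4}$ |
| Gevrey of order $\beta>2$ | $n^{-1/2-1/(2\beta)}$ |
| $\nu\ge2$ bounded derivatives | $(n\log n)^{-1/2}$ |

For $\beta<2$ even the constant (1.3) is attained without knowing $T$. These procedures need exact observations and are not meant as practical algorithms.

Our work draws on two earlier lines of research. First, accuracy for linear functionals in convex models is known to be governed by a modulus of continuity; see Donoho and Liu (1991), Low (1997) and, for the dual formulation, Polyanskiy and Wu (2021). We use their two-point and duality ideas. That theory leaves the modulus to be evaluated and does not give (1.3).

Second, the two values of $c$ come from following a Wiener process within a strip of width $r$ at least energy. Lifshits and Setterqvist (2015) found the energy $\pi^2/r^2$ of the best Markovian pursuit. Lifshits and Podchishchailov (2024) found the energy $\pi^2/(6r^2)$ of the taut string, which may anticipate the path. These numbers are theirs. We adapt their ideas to prove stationary versions for ergodic martingale differences.

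Control variates are also known to beat the rate $n^{-1/2}$ in Monte Carlo integration (Oates, Girolami and Chopin (2017), Portier and Segers (2019)). There the sampling distribution is known, at least up to normalization. We know of no earlier rate for the model $\mathcal Q$ at the distributions considered here.

Section 2 states our assumption and treats least squares with a constraint on the range. Section 3 derives the lower bound, and Section 4 shows that it is attained. Section 5 deals with unknown maps. Sections 6 and 7 contain the deferred proofs.

**2. Some preliminaries.** Let $Q$ be the distribution of $(X,T(X))$, where $X$ has distribution $F$ and the measurable map $T$ preserves $F$. Put $f(x)=\psi(x,Tx)-\theta$ and $Ba(x,y)=a(x)-a(y)$. Under $Q$ we identify $Ba$ with the coboundary $a-a\circ T$. Let $\Pi h(y)=E(h(X)\mid Y=y)$, so that

$$\int h\,Ba\,dF=\int(h-\Pi h)\,a\,dF.\tag{2.1}$$

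We write $\|\cdot\|$ for the supremum norm and $C$ for constants that may change from line to line.

ASSUMPTION 1. *The map $T$ is ergodic, and $f=d+Bb$ for bounded measurable functions $b$ and $d$ with*

$$E(d\mid d\circ T,d\circ T^2,\dots)=0,\qquad \sigma^2=\int d^2\,dF>0 .$$

This is a bounded form of the decomposition of Gordin (1969). If $\sum_k\|\Pi^kf\|<\infty$, the choice $b=-\sum_{k\ge1}\Pi^kf$ yields such a decomposition with the stronger property $\Pi d=0$, though possibly with $\sigma=0$.

Our basic quantity is

$$e(r)=\inf\Big\{\int(f-Ba)^2\,dF:\ \|a\|\le r/2\Big\}.$$

It is continuous and nonincreasing. By weak compactness in $L_2(F)$, the infimum is attained at some $a^{(r)}$.

LEMMA 2.1. *Let $T$ be ergodic and $f$ bounded with mean zero. For $r>0$ put $g=f-Ba^{(r)}$, $\kappa=g-\Pi g$ and $J=\int\kappa_+dF=\int\kappa_-dF$. Then, up to null sets:*

*(a) $a^{(r)}=r/2$ on $\{\kappa>0\}$ and $a^{(r)}=-r/2$ on $\{\kappa<0\}$;*

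*(b) $\int fg\,dF=e(r)+rJ$ and $e'(r)=-2J$;*

*(c) $|g|\le\|f\|$.*

PROOF. By (2.1), the first order condition says that $a^{(r)}$ maximizes $\int\kappa a\,dF$ over $\|a\|\le r/2$. This gives (a) and $\int gBa^{(r)}dF=rJ$, and hence the first part of (b).

The inequality $(f-Ba)^2\ge2g(f-Ba)-g^2$ yields $e(r')\ge e(r)-2J(r'-r)$. The choice $a=(r'/r)a^{(r)}$ gives the reverse inequality up to $O((r'-r)^2)$. This proves (b).

On $\{g>\|f\|\}$ we have $Ba^{(r)}<0$. There $a^{(r)}<r/2$, and so $g\le\Pi g$ by (a). It follows that $h=(g-\|f\|)_+$ satisfies $h\le\Pi h$. Both sides have the same integral, so $h=\Pi h$ and $\int(h-h\circ T)^2dF=0$. By ergodicity $h$ is constant, and it vanishes because $\int g\,dF=0$. The lower bound on $g$ is symmetric. □

Let $c_-$ and $c_+$ be the lower and upper limits of $r\sqrt{e(r)}$ as $r\to\infty$. When they agree, we write $c$ for their common value.

THEOREM 2.1. *Under Assumption 1,*

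$$\pi\sigma^2/\sqrt6\le c_-\le c_+\le\pi\sigma^2 .$$

*If in addition $\Pi d=0$, then $c=\pi\sigma^2$. If instead $T$ is invertible up to null sets, then $c=\pi\sigma^2/\sqrt6$.*

The upper bound rests on an explicit construction, which we shall also need in Section 5. Fix $\chi>0$, $0<\eta\le1$ and $r>0$. Put

$$W(z)=\chi(\tan\pi z+\eta\tan^3\pi z),\quad|z|<1/2,\qquad w(z)=W(z/r)/r .$$

Let $S:\mathbb R\to(-r/2,r/2)$ be the inverse of $z\mapsto z+w(z)$. Starting from $a_0=0$, define

$$a_k=S(a_{k-1}\circ T+d),\qquad g_k=w(a_k)=d+a_{k-1}\circ T-a_k .\tag{2.2}$$

Since $W'\ge\pi\chi$, the map $S$ is a contraction. Thus there is a limit $a_\infty$ with

$$\|a_k-a_\infty\|\le r(1+\pi\chi/r^2)^{-k}.\tag{2.3}$$

LEMMA 2.2. *Suppose Assumption 1 holds, with $\sigma=0$ allowed in (a).*

*(a) If $M>0$ and $\|d\|\le M$, then $\|g_k\|\le M$ and $\sum_{k=1}^\ell\int g_k^4\,dF\le C\ell r^{-4}$ for all $\ell$, where $C$ depends only on $M$, $\chi$ and $\eta$.*

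*(b) If $\chi=\pi\sigma^2$, then $r^2\int(d-Ba_\infty)^2dF$ has a limit $c_\eta^2$ as $r\to\infty$, and $c_\eta\to\pi\sigma^2$ as $\eta\to0$.*

The theorem and this lemma are proved in Section 6.

**3. Efficiency considerations.** Assumption 1 is in force in this section and the next. By the argument for Lemma 2.1(c), no nonconstant bounded density with respect to $Q$ keeps the marginals equal. We therefore tilt $Q$ and repair the marginals with a little mass elsewhere. Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

LEMMA 3.1. *For all $\mu,\lambda>0$ there are $P_n\in\mathcal Q$ such that*

$$\liminf n^{3/4}(\theta(P_n)-\theta)\ge2\sqrt{c_-\mu\lambda},\qquad\limsup nH^2(P_n,Q)\le\lambda+\mu^2/4 .$$

*Moreover, for $0<p<1$ and events $A_n$, along any subsequence,*

$$\liminf Q^n(A_n)\ge p\quad\text{implies}\quad\liminf P_n^n(A_n)\ge e^{-\lambda}\Phi(z_p-\mu).\tag{3.1}$$

PROOF. Let $r_n$ minimize $\mu\sqrt{e(r)/n}+\lambda r/n$, and let $D_n$ be the minimum. By Theorem 2.1, $e$ is positive and $D_n=O(n^{-3/4})$. Hence $r_n\to\infty$ and $r_n=O(n^{1/4})$, so that $ne(r_n)\to\infty$. The inequality of arithmetic and geometric means gives $\liminf n^{3/4}D_n\ge2\sqrt{c_-\mu\lambda}$.

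Take $g,\kappa,J$ from Lemma 2.1 with $r=r_n$, and put $t=\mu(ne(r_n))^{-1/2}$. Then $tg\to0$ uniformly. By Lemma 2.1(b), the first order condition for $r_n$ reads $tJ=\lambda/n$, and consequently $t\int fg\,dF=D_n$. For large $n$ define the probability measure

$$P_n(dx,dy)=\frac{(1+tg(x))\,Q(dx,dy)+(t/J)\,\kappa_-(x)\kappa_+(y)\,F(dx)F(dy)}{1+\lambda/n}.$$

The marginals of the first term in the numerator differ by $t\kappa\,dF$, and those of the second by $-t\kappa\,dF$. Thus $P_n\in\mathcal Q$. Also $\theta(P_n)-\theta=D_n+O(1/n)$. The Hellinger affinity of $P_n$ and $Q$ is at least

$$(1+\lambda/n)^{-1/2}\int\sqrt{1+tg}\,dF=1-\frac{\lambda/2+\mu^2/8+o(1)}n ,$$

which gives the bound on $H^2$.

Let $G_n=\prod_j(1+tg(X_j))$. By Lindeberg's theorem, $\log G_n\Rightarrow N(-\mu^2/2,\mu^2)$ under $Q^n$. For each $k>0$,

$$(1+\lambda/n)^nP_n^n(A_n)\ge E(G_n\mathbf 1_{A_n})\ge kQ^n(A_n)-E(k-G_n)_+ .$$

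For $k=\exp(\mu z_p-\mu^2/2)$ the last expectation tends to $kp-\Phi(z_p-\mu)$. This proves (3.1). □

The function $\Lambda(\mu)=\log(\Phi(z_\gamma-\mu)/\alpha)$ is concave and decreasing, and $\Lambda(0)>0$. Let $\mu_*$ maximize $\mu\Lambda(\mu)$ over $\mu>0$, and put

$$\lambda_*=\Lambda(\mu_*),\qquad\omega=\lambda_*/\mu_*=-\Lambda'(\mu_*).$$

In this notation, $\Delta_*=2\sqrt{c\mu_*\lambda_*}$.

THEOREM 3.1. *Suppose Assumption 1 holds and $U_n$ is honest. Then for each $\Delta<2\sqrt{c_-\mu_*\lambda_*}$,*

$$\limsup Q^n\big(U_n\le\theta+\Delta n^{-3/4}\big)<\gamma .$$

PROOF. Choose $0<\lambda<\lambda_*$ with $2\sqrt{c_-\mu_*\lambda}>\Delta$, and apply Lemma 3.1 with $\mu=\mu_*$. For large $n$ the displayed event implies $U_n<\theta(P_n)$. If the claim failed, (3.1) would give $\limsup P_n^n(U_n<\theta(P_n))\ge\alpha e^{\lambda_*-\lambda}>\alpha$. □

The same rate governs point estimation.

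THEOREM 3.2. *Suppose Assumption 1 holds and $\varepsilon>0$. The minimax mean square error for estimating $\theta(P)$ over $\{P\in\mathcal Q:H(P,Q)\le\varepsilon n^{-1/2}\}$ is of exact order $n^{-3/2}$.*

PROOF. Let $r=n^{1/4}$ and $h=\psi-\theta-Ba^{(r)}$. For $P$ in the given set,

$$\int h^2dP\le2e(r)+2\|h\|^2H^2(P,Q)=O(n^{-1/2}).$$

So the unbiased estimator $\hat\theta_n(a^{(r)})$ has variance $O(n^{-3/2})$ on this set.

Conversely, take $\mu,\lambda$ with $\lambda+\mu^2/4<\varepsilon^2$. For any estimators $\tilde\theta_n$, let $A_n=\{|\tilde\theta_n-\theta|\le\sqrt{c_-\mu\lambda}\,n^{-3/4}\}$. If $Q^n(A_n)<1/2$, the risk at $Q$ is at least a constant times $n^{-3/2}$. For the remaining large $n$, Lemma 3.1 with $p=1/2$ gives the same conclusion at $P_n$. □

EXAMPLE 1. Let $T(x)=4x(1-x)$, let $F$ be the arcsine law, and let $\theta=Q(X\le Y)$. Then $\theta=2/3$ and $f=\mathbf 1_{[0,3/4]}-2/3$. The two preimages of a point are equally likely, which gives $\Pi f=-f/2$. Hence $b=f/3$, $\Pi d=0$ and $\sigma^2=2/27$. For $\alpha=0.05$ and $\gamma=1/2$ we have $\mu_*\lambda_*\approx1.173$. The limit on the median of $U_n-\theta$ is thus about $1.04\,n^{-3/4}$. The usual bound based on the empirical estimator gives $0.78\,n^{-1/2}$. □

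EXAMPLE 2. Let $X$ be uniform on $[0,1)$, $T(x)=2x\bmod1$, and $\psi(x,y)=x$ for $x\in[0,1)$. Then $d(x)=\lfloor2x\rfloor-1/2$ and $c=\pi/4$. Now adjoin an independent uniform coordinate $z$, which moves to $(z+\lfloor2x\rfloor)/2$. The result is the baker's map, which is invertible. The integrand, $\theta$ and $\sigma$ are unchanged, and the efficiency bound is zero in both problems. Nevertheless, recording $z$ multiplies $\Delta_*$ by $6^{-1/4}\approx0.64$. □

**4. Asymptotic behavior of the proposed confidence bound.** For a bounded measurable $a$, let $r(a)=\sup a-\inf a$, and let $s(a)$ be the standard deviation of $\psi-Ba$ under $Q$. Put $Z_j=(\psi-Ba)(X_j,Y_j)$, and let $s_n^2$ be the empirical variance of the $Z_j$. For $u,v\ge0$ define

$$K(u,v)=\sup\big\{\lambda v-u\,\Phi^{-1}(\alpha e^\lambda):\ 0\le\lambda<\log(1/\alpha)\big\}.$$

This function is convex and positively homogeneous, and $|K(u,v)|\le C(u+v)$. It joins the normal margin $K(u,0)=z_{1-\alpha}u$ to the familiar margin $K(0,v)=v\log(1/\alpha)$ for an event that was never observed. We propose

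$$U_n(a)=\hat\theta_n(a)+K\big(s_n/\sqrt n,\ r(a)/n\big)+n^{-4/5}\tag{4.1}$$

if $\max_j|Z_j|\le\log n$, and $U_n(a)=\sup\psi$ otherwise. The function $a$ should nearly minimize the penalized least squares criterion

$$R_n(a)=s(a)+\omega n^{-1/2}r(a).$$

THEOREM 4.1. *(a) The bound (4.1) is honest uniformly in $a$:*

$$\limsup_n\ \sup_a\ \sup_{P\in\mathcal Q}P^n\big(U_n(a)<\theta(P)\big)\le\alpha .$$

*(b) If $|\psi-Ba|\le\log n$ almost surely under $Q$, then $E|U_n(a)-\theta|\le Cn^{-1/2}R_n(a)+n^{-4/5}$, where $C$ depends only on $\alpha$ and $\gamma$.*

*(c) Suppose Assumption 1 holds and $c_-=c_+=c$. Let $a$ depend on $n$, satisfy the condition in (b), and have $\limsup n^{1/4}R_n(a)\le2\sqrt{c\omega}$. Then, under $Q$, $n^{3/4}(U_n(a)-\theta)$ converges in law to a normal distribution with $\gamma$-quantile $\Delta_*$.*

Parts (a) and (b) do not use Assumption 1. By Lemma 2.1(c) and Theorem 2.1, the choice $a=a^{(r)}$ with $r=n^{1/4}$ gives the rate $n^{-3/4}$ in (b). If $c$ exists, the choice $r=\sqrt{c/\omega}\,n^{1/4}$ meets the conditions of (c). Theorem 3.1 is therefore sharp in both cases of Theorem 2.1.

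PROOF. (a) Take arbitrary sequences of functions $a$ and distributions $P_n\in\mathcal Q$. We pass to subsequences freely. Let $\lambda_n=nP_n(|Z_1|>\log n)\to\lambda\in[0,\infty]$. The bound can fail only on the event $\{\max_j|Z_j|\le\log n\}$, whose probability tends to $e^{-\lambda}$. So we may assume $\lambda<\log(1/\alpha)$.

Given this event, the $Z_j$ are independent and identically distributed, with mean $m_n$ and variance $v_n$, say. Since $\theta(P_n)$ is their unconditional mean and $Z_1\le r(a)+\|\psi\|$,

$$\theta(P_n)\le m_n+\lambda_nr(a)/n+O(n^{-1}\log n).$$

Insert $\lambda_n$ into the definition of $K$. For large $n$, failure then implies

$$\sqrt n\,(\hat\theta_n(a)-m_n)<s_n\Phi^{-1}(\alpha e^{\lambda_n})-n^{-3/10}/2 .\tag{4.2}$$

If $v_n\le n^{-2/3}$, the left side and $s_n$ are $O_p(n^{-1/3})$, so the conditional probability of (4.2) tends to zero. If $v_n>n^{-2/3}$, then $(\log n)^2/(nv_n)\to0$. In that case Lindeberg's theorem applies and $s_n^2/v_n\to1$ in probability, so the conditional probability is at most $\alpha e^\lambda+o(1)$. Multiplying by $e^{-\lambda}$ proves (a).

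(b) This follows from $E|\hat\theta_n(a)-\theta|\le s(a)/\sqrt n$, $Es_n\le s(a)$ and the bound on $K$.

(c) Since $e(r(a))\le s(a)^2\to0$, we have $r(a)\to\infty$ and $\liminf s(a)r(a)\ge c$. Together with the bound on $R_n(a)$, this forces

$$n^{-1/4}r(a)\to v=\sqrt{c/\omega},\qquad n^{1/4}s(a)\to\omega v .$$

As in (a), the central limit theorem applies and $s_n/s(a)\to1$ in probability. The limit law is therefore normal with mean $K(\omega v,v)$ and standard deviation $\omega v$. Substitute $\mu=z_\gamma-\Phi^{-1}(\alpha e^\lambda)$, that is, $\lambda=\Lambda(\mu)$. The $\gamma$-quantile becomes

$$v\sup\{\Lambda(\mu)+\omega\mu:\ \Lambda(\mu)\ge0\}.$$

By concavity the supremum is attained at $\mu_*$, so the quantile equals $2\lambda_*v=\Delta_*$. □

**5. Unknown maps.** We now work on the circle $\mathbb R/\mathbb Z$. Observations are reduced modulo one, and $\psi$ is Lipschitz on the torus. Consider the maps

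$$T(x)=2x+u(x)\bmod1,\qquad\|u\|,\|u'\|,\|u''\|\le1/4,$$

with $u$ periodic. For an integer $\nu\ge2$, let $\mathcal C_\nu$ consist of those with $\|u^{(k)}\|\le1$ for $k\le\nu$. For $\beta\ge1$, let $\mathcal G_\beta$ consist of those with $\|u^{(k)}\|\le(k!)^\beta$ for all $k$.

We need some standard facts, which we derive with uniform constants. Let $\zeta$ have density $(1-|z|)_+$ and let $0\le\tau\le1/2$. Let $\mathcal L$ be the action on densities of the Markov chain $x\mapsto Tx+\tau\zeta$. For $\tau=0$ we have $\mathcal Lh(y)=\sum_{Tx=y}h(x)/T'(x)$, and for $\tau>0$ this is followed by a convolution. Differentiating and using $T'\ge7/4$ gives

$$\operatorname{Lip}(\mathcal Lh)\le\tfrac23\operatorname{Lip}(h)+\tfrac12\|u''\|\,\|h\| .$$

If $\int h\,dx=0$, then $\|h\|\le\operatorname{Lip}(h)/2$, and hence

$$\operatorname{Lip}(\mathcal L^kh)\le(3/4)^k\operatorname{Lip}(h).\tag{5.1}$$

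Thus $p=1+\sum_{k\ge0}\mathcal L^k(\mathcal L1-1)$ is an invariant density, and

$$\operatorname{Lip}(p)\le2\|u''\|,\qquad\|p-1\|\le\|u''\| .\tag{5.2}$$

Let $Q_{T,\tau}\in\mathcal Q$ be the law of two consecutive states of the chain started from $p$, and put $Q_T=Q_{T,0}$. Under $Q_T$ we have $\Pi h=\mathcal L(hp)/p$. By (5.1), $T$ is mixing and $f=d+Bb$ with $\Pi d=0$. The functions $b$ and $d$ are bounded and Lipschitz, uniformly in $T$. We write $\theta_0$ and $\sigma_0$ for the values of $\theta$ and $\sigma$ at $u=0$.

THEOREM 5.1. *Let $\mathcal T$ be $\mathcal C_\nu$ or $\mathcal G_\beta$, and let $\delta_n$ be the rate listed for it in Section 1.*

*(a) There is an honest $U_n$, depending on $\mathcal T$ but not on $T$, with*

$$\sup_{T\in\mathcal T}E_{Q_T}|U_n-\theta(Q_T)|=O(\delta_n).$$

*(b) If $\mathcal T=\mathcal G_\beta$ with $\beta<2$, this $U_n$ satisfies the conclusion of Theorem 4.1(c), with $c=\pi\sigma^2$, at each $T\in\mathcal T$ with $\sigma>0$.*

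*(c) If $\sigma_0>0$, there is an $\varepsilon>0$ such that every honest $U_n$ satisfies, for all large $n$,*

$$\inf_{T\in\mathcal T}Q_T^n\big(U_n\le\theta(Q_T)+\varepsilon\delta_n\big)<\gamma .$$

Part (c) uses the following lemma, which is proved in Section 7.

LEMMA 5.1. *Let $X_1,\dots,X_n$ be independent and uniform on the circle, with $n$ large. With probability at least $1-1/n$, every vector in $[-1,1]^n$ equals $(q(X_1),\dots,q(X_n))$ for some real trigonometric polynomial $q$ of degree at most $80n$ with $\|q\|\le n^{66}$.*

PROOF OF THEOREM 5.1(a) AND (b). *The pilot sample.* Set aside the first $n_0$ pairs. Take $n_0=\lfloor n/\log n\rfloor$ for $\mathcal G_\beta$ with $\beta<2$, and $n_0=\lfloor n/2\rfloor$ otherwise. Under $Q_T$ these pairs reveal the values $u(X_j)$.

For $\mathcal G_\beta$, put $L=\lfloor n_0^{1/\beta}/12\rfloor$ and divide the circle into $\lfloor n_0/(2L)\rfloor$ equal arcs. On each arc, interpolate $u$ at $L$ sample points by a polynomial of degree $L-1$. An arc has length at most $4L/n_0$ and expected count at least $3L/2$. The interpolation error is at most

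$$(L!)^{\beta-1}(4L/n_0)^L\le(4L^\beta/n_0)^L\le e^{-L}.$$

For $\mathcal C_\nu$, put $L=\frac32\log n$ and interpolate at two points in each of $\lceil n^{3/4}\rceil$ equal arcs. The error is again at most $e^{-L}$.

Let $\hat T$ be the resulting map, and let $\hat p$ be the histogram of the pilot $X_j$ with $\lceil\log n\rceil$ cells. By Chernoff's bound and (5.2), with probability $1-O(n^{-2})$ uniformly in $T$, all arcs contain enough points and $\|\hat p/p-1\|\le C/\log n$. We call such a pilot sample good.

*The procedure.* Let $\mathcal A_n$ be a finite subset of $\{a:\|a\|\le n,\ \operatorname{Lip}(a)\le e^{L/3}\}$ that contains $0$ and is $1/n$-dense in it. Put $\hat Z_a(x)=(\psi-Ba)(x,\hat Tx)$, and let $\hat s(a)$ be its standard deviation under $\hat p$. Let $\hat a$ minimize

$$\hat s(a)+\omega n^{-1/2}r(a)\quad\text{over }a\in\mathcal A_n\text{ with }\|\hat Z_a\|\le\tfrac12\log n .$$

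If this is undefined, set $\hat a=0$. Let $U_n$ be the bound (4.1) computed with $\hat a$ from the other $n-n_0$ pairs. It is honest by Theorem 4.1(a), applied conditionally on the pilot sample. Since $|U_n|\le C\log n$, bad pilot samples contribute $o(\delta_n)$ to the expectation in (a).

For a good pilot sample, $\hat Z_a(x)$ is within $C/n$ of $(\psi-Ba)(x,Tx)$, uniformly in $x$ and $a\in\mathcal A_n$. Hence $\hat s(a)=(1+o(1))s(a)+O(1/n)$, and $\hat a$ meets the condition of Theorem 4.1(b). Moreover,

$$R_n(\hat a)\le(1+o(1))R_n(a)+O(1/n)\tag{5.3}$$

for every $a$ with $\|a\|\le n$, $\operatorname{Lip}(a)\le e^{L/3}$ and $|\psi-Ba|\le C$ on the graph of $T$.

*Comparison functions.* In (2.2), $S$ is a contraction and $T'\le9/4$, so $\operatorname{Lip}(a_k)\le Ce^k$. For (a), take $\chi=\eta=1$, $\ell=\lfloor\min(\sqrt n,L/4)\rfloor$, $r=\sqrt\ell$ and $a=b+\ell^{-1}\sum_{k=0}^{\ell-1}a_k$. Then

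$$f-Ba=\frac1\ell\sum_{k=1}^\ell g_k+\frac{a_\ell}\ell .$$

By Lemma 2.2(a), this function is uniformly bounded and has $L_2(F)$ norm at most $C\ell^{-1/2}$. So (5.3) gives $R_n(\hat a)\le C\ell^{-1/2}$. As $(n\ell)^{-1/2}=O(\delta_n)$, part (a) follows from Theorem 4.1(b).

For (b), take $\chi=\pi\sigma^2$, $r=\sqrt{c/\omega}\,n^{1/4}$, $k=\lfloor L/4\rfloor$ and $a=b+a_k$. Since $\beta<2$, the ratio $k/r^2$ exceeds a positive power of $n$, and (2.3) gives $\|a_k-a_\infty\|=o(1/n)$. By Lemma 2.2(b) and (5.3), every sequence of good pilot samples has

$$\limsup n^{1/4}R_n(\hat a)\le c_\eta\sqrt{\omega/c}+\sqrt{c\omega}.$$

Let $\eta\to0$ and apply Theorem 4.1(c) conditionally, using $n_0=o(n)$. □

PROOF OF THEOREM 5.1(c). For $\mathcal G_\beta$ with $\beta\le2$, apply Theorem 3.1 at $u=0$. In the other cases, redefine $L=n^{1/\beta}$ for $\mathcal G_\beta$ and $L=\log n$ for $\mathcal C_\nu$, so that $\delta_n=(nL)^{-1/2}$. Suppose that the claim fails along a subsequence, for an $\varepsilon$ to be chosen below. Put $A_n=\{U_n\le\theta_0+\varepsilon\delta_n+1/n\}$.

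*A random map hides a small noise.* Let $u=\rho\sum_i\xi_i\phi_i$. Here the $\phi_i$ form the real orthonormal trigonometric basis up to degree $N=80n$, the $\xi_i$ are independent standard normal variables, and $\rho=e^{-AL}$. With probability tending to one, $\max_i|\xi_i|\le n$, and then $\|u^{(k)}\|\le Cn^2\rho(2\pi N)^k$ for all $k$. Note that

$$(2\pi N)^k\le(k!)^\beta\exp\big(\beta(2\pi N)^{1/\beta}\big).$$

So for a large constant $A$, this event implies $T\in\mathcal T$ and $\|u\|,\|u''\|\le n^{-2}$.

Put $\tau=\rho n^{-67}$. On the same event, (5.2) shows that $\theta(Q_T)$ and $\theta(Q_{T,\tau})$ are $\theta_0+O(n^{-2})$. In particular, $Q_T^n(A_n)\ge\gamma$. It also shows that replacing the $X_j$ by uniform variables changes $Q_T^n$ and $Q_{T,\tau}^n$ by at most $1/n$ in total variation.

Now condition on uniform $X_j$ and on the noise variables $\zeta_j$. On the event of Lemma 5.1, there is a polynomial $q$ with $q(X_j)=\tau\zeta_j$ and $\|q\|\le\rho/n$. Adding the noise amounts to replacing $u$ by $u+q$. This shifts the vector $(\xi_i)$ by at most $1/n$ in Euclidean norm, and so changes its law by at most $1/n$ in total variation.

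The mixtures of $Q_T^n$ and of $Q_{T,\tau}^n$ thus differ by $o(1)$. Hence there are maps $T_n$ with $\|u\|,\|u''\|\le n^{-2}$ such that $Q_n=Q_{T_n,\tau}$ satisfies

$$Q_n^n(A_n)\ge\gamma-o(1).\tag{5.4}$$

*A score at $Q_n$.* Let $(V_k)$ be the stationary chain belonging to $Q_n$. Let $\mathcal K$ be its transition operator and $\mathcal K^*h=\mathcal L(hp)/p$ the adjoint. Let $v$ be the function $\psi(x,2x)$, centered under $p$, and define

$$h(x,y)=\sum_{k\ge0}\mathcal K^{*k}v(x)+\sum_{k\ge0}\mathcal K^kv(y).$$

By (5.1), $\|\mathcal K^{*k}v\|\le C(3/4)^k$, and the covariances of $(v(V_k))$ obey the same bound. The density $\varphi_x$ of $T_nx+\tau\zeta$ has Lipschitz constant $\tau^{-2}$, and $\mathcal K^kv(x)=\int v\,\mathcal L^{k-1}(\varphi_x-p)$ for $k\ge1$. Hence $\|\mathcal K^kv\|\le C\min(1,\tau^{-2}(3/4)^k)$.

With $m=\lceil8\log(1/\tau)\rceil=O(L)$, it follows that

$$h(x,y)=E\Big(\sum_{k=0}^{m-1}v(V_k)\,\Big|\,V_0=y\Big)+O(1).$$

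Thus $\|h\|\le CL$ and $\int h^2dQ_n\le CL$. The conditional means of $h$ given $X$ and given $Y$ are the same function, namely $v+\sum_{k\ge1}(\mathcal K^k+\mathcal K^{*k})v$, and it has mean zero. So for fixed $t>0$ and large $n$, the measure $P_n=(1+t\delta_nh)Q_n$ belongs to $\mathcal Q$.

On the support of $Q_n$ we have $|\psi(x,y)-\psi(x,2x)|\le Cn^{-2}$. Therefore

$$\int\psi h\,dQ_n=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(v(V_0),v(V_k)\big)+o(1)\to\sigma_0^2 .$$

The limit follows by dominated convergence, since each covariance tends to its value under the doubling map.

Finally, $\chi^2(P_n^n,Q_n^n)\le e^{Ct^2}-1$. Choose $t$ so small that the total variation distance is at most $(\gamma-\alpha)/2$, and take $\varepsilon=t\sigma_0^2/2$. This choice does not depend on $U_n$. For large $n$ the event $A_n$ implies $U_n<\theta(P_n)$, while (5.4) gives $P_n^n(A_n)\ge(\gamma+\alpha)/2-o(1)$. This contradicts (1.2). □

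**6. Proofs of Lemma 2.2 and Theorem 2.1.** Replacing $a$ by $a\pm b$ changes the permitted range by at most $2\|b\|$, which does not affect $c_\pm$. We may therefore assume $f=d$. Integrals without a stated measure are with respect to $F$.

LEMMA 6.1. *Let $a$ depend on $r$, with $\|a\|\le r/2$ and $E(d\mid a\circ T)=0$. Suppose that $g=d-Ba$ is essentially bounded, uniformly for large $r$, and that $\int|g|\to0$ as $r\to\infty$. Then for each $\varphi\in C^2[-1/2,1/2]$,*

$$r\int g\,\varphi(a/r)-\frac{\sigma^2}2\int\varphi'(a/r)\to0 .$$

PROOF. Put $z=a/r$, so that $z-z\circ T=(d-g)/r$. An antiderivative of $\varphi$ has the same mean at $z$ as at $z\circ T$. Taylor's formula thus gives

$$0=r\int\varphi(z\circ T)(d-g)+\frac12\int\varphi'(z\circ T)(d-g)^2+O(1/r).$$

The first term equals $-r\int\varphi(z)g+O(\int|g|)$. The second equals $\frac12\int\varphi'(z\circ T)d^2+O(\int|g|)$.

It remains to replace $d^2$ by $\sigma^2$. By the mean ergodic theorem, $d^2-\sigma^2$ is an $L_1$ limit of coboundaries $Bv$ with $v$ bounded. For each such $v$,

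$$\int\varphi'(z\circ T)\,Bv=\int\big(\varphi'(z\circ T)-\varphi'(z)\big)v=O(1/r).\qquad\square$$

PROOF OF LEMMA 2.2. (a) Define $z_*$ by $w(z_*)=M$. By induction $|a_k|\le z_*$, so $|g_k|\le M$. Put $\tilde w=w\circ S$. Then $g_k=\tilde w(a_{k-1}\circ T+d)$, and $|\tilde w|\le M$ on $I=[-z_*-M,z_*+M]$.

Let $\delta=1/(16M^2)$. Because of the cubic term in $W$, there is a $C_0$ with $W'\le\delta W^2+C_0$. Hence $0\le\tilde w'\le q$, where $q=\delta\tilde w^2+C_0r^{-2}$. On $I$ we have $|q'|\le2\delta Mq$, so $q$ varies by a factor of at most $e^{1/8}$ over a subinterval of length $M$. Also $(\tilde w^3)'\le3q^2/\delta$.

The function $a_{k-1}\circ T$ depends only on $d\circ T,d\circ T^2,\dots$, so $\int d\,\tilde w^3(a_{k-1}\circ T)=0$. The mean value theorem now yields

$$\int d\,g_k^3\le\frac{3e^{1/4}M^2}\delta\int(\delta g_k^2+C_0r^{-2})^2\le\frac12\int g_k^4+Cr^{-4},$$

where we used $6e^{1/4}/16<1/2$.

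The function $\Psi(z)=\int_0^zw(y)^3dy$ is convex and nonnegative. Convexity and (2.2) give $\Psi(a_k)-\Psi(a_{k-1}\circ T)\le g_k^3(d-g_k)$. Integrating and summing,

$$0\le\int\Psi(a_\ell)\le-\frac12\sum_{k=1}^\ell\int g_k^4+C\ell r^{-4}.$$

This proves (a). The $g_k$ converge uniformly to $g_\infty=w(a_\infty)=d-Ba_\infty$, so we also obtain

$$\int(rg_\infty)^4\le C.\tag{6.1}$$

(b) Let $G_r$ be the law of $a_\infty/r$. By (6.1), $\int W^4dG_r\le C$. These laws are therefore tight in $(-1/2,1/2)$, and $W^2$ is uniformly integrable under them. By Lemma 6.1, each weak limit $G$ satisfies

$$\int\big(W\varphi-\sigma^2\varphi'/2\big)\,dG=0$$

for all smooth $\varphi$ with compact support in this interval. Thus $\sigma^2G'/2+WG=0$ in the sense of distributions. So $G$ has a density proportional to $\exp(-2\sigma^{-2}\int_0^zW(y)\,dy)$. In the variable $t=\tan\pi z$, the density is proportional to $(1+t^2)^{\eta-2}e^{-\eta t^2}$. Hence $r^2\int g_\infty^2$ converges to

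$$c_\eta^2=\pi^2\sigma^4\,\frac{\int_{\mathbb R}t^2(1+\eta t^2)^2(1+t^2)^{\eta-2}e^{-\eta t^2}dt}{\int_{\mathbb R}(1+t^2)^{\eta-2}e^{-\eta t^2}dt}.$$

Since $(1+t^2)^\eta\le1+\eta t^2$, both integrands are bounded by $C/(1+t^2)$. Both integrals tend to $\pi/2$ as $\eta\to0$. □

PROOF OF THEOREM 2.1. Lemma 2.2(b) gives $c_+\le\pi\sigma^2$. Let $g=d-Ba^{(r)}$. This function is bounded by Lemma 2.1(c), and $\int g^2\to0$.

*The case $\Pi d=0$.* We use the verification argument of ergodic control. Lemma 6.1 applies to $a^{(r)}$. For $0<k<\pi$, the function $\varphi(z)=\sigma^2k\tan kz$ satisfies $\sigma^2\varphi'-\varphi^2=\sigma^4k^2$. Hence

$$r^2e(r)\ge2r\int g\,\varphi(a^{(r)}/r)-\int\varphi^2(a^{(r)}/r)=\sigma^4k^2+o(1).$$

Letting $k\to\pi$ gives $c=\pi\sigma^2$.

*The general lower bound.* Following Lifshits and Podchishchailov (2024), we write the square as a mixture of hinge functions:

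$$r^2e(r)=2\int_0^\infty\Big[\int(rg-m)_++\int(-rg-m)_+\Big]dm .\tag{6.2}$$

Fix $m>0$, and let $[\,\cdot\,]_r$ denote projection onto $[-r/2,r/2]$. Iterate the map $a\mapsto[a\circ T+d-m/r]_r$, starting from the constant $-r/2$. As in Loynes (1962), the iterates increase to a fixed point $\bar a$, which is a function of $d,d\circ T,\dots$.

Put $\bar g=d-B\bar a$ and $D=\bar g-m/r$. Then $\bar g$ is uniformly bounded for $r\ge1$. Moreover, $D>0$ only where $\bar a=r/2$, and $D<0$ only where $\bar a=-r/2$. So if $\|a\|\le r/2$, the functions $\bar a-a$ and $D$ never have opposite signs. Their sum is $(\bar a-a)\circ T+d-Ba-m/r$. It follows that

$$(\bar a-a)_++D_+\le(\bar a-a)_+\circ T+(d-Ba-m/r)_+ .$$

Integration shows that

$$\int D_+=\min_{\|a\|\le r/2}\int(d-Ba-m/r)_+ .\tag{6.3}$$

In particular $\int D_+\le\int|g|\to0$. Also $\int D_-=\int D_++m/r$, because $\bar g$ has mean zero. So Lemma 6.1 applies to $\bar a$. With $\varphi(z)=e^{2mz/\sigma^2}$ it gives

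$$\varphi(1/2)\,r\int D_+-\varphi(-1/2)\Big(r\int D_++m\Big)\to0,$$

that is,

$$r\int D_+\to\frac m{e^{2m/\sigma^2}-1}.\tag{6.4}$$

The same argument applies to $-d$. By (6.2)–(6.4) and Fatou's lemma,

$$c_-^2\ge4\int_0^\infty\frac{m\,dm}{e^{2m/\sigma^2}-1}=\frac{\pi^2\sigma^4}6 .$$

*The invertible case.* Here $\Pi h=h\circ T^{-1}$. Let $\Psi$ be any convex function on $\mathbb R$, with right derivative $\Psi'$, and put $h=\Psi'(g)$. Then $h-\Pi h=\Psi'(g)-\Psi'(\Pi g)$ is positive only where $\kappa>0$ and negative only where $\kappa<0$. By (2.1) and Lemma 2.1(a), each $a$ with $\|a\|\le r/2$ satisfies

$$\int\Psi(d-Ba)-\int\Psi(g)\ge\int h\,B(a^{(r)}-a)=\int(h-\Pi h)(a^{(r)}-a)\ge0 .$$

Thus $a^{(r)}$ minimizes all convex losses at once, as a taut string does.

Taking hinge functions for $\Psi$ shows that both inner integrals in (6.2) converge to the limit in (6.4). Taking $\Psi(z)=z^4$ and using (6.1) shows that they are at most $C\min(1,m^{-3})$. Dominated convergence gives $c^2=\pi^2\sigma^4/6$. □

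**7. Proof of Lemma 5.1.** Write $|x|$ for the distance from $x$ to the nearest integer. Put $k=\lceil2\log n\rceil$ and $m=\lceil n/k\rceil$. The normalized Fejér kernel

$$D(x)=\Big(\frac{\sin\pi mx}{m\sin\pi x}\Big)^2$$

has degree $m-1$ and satisfies $D(0)=1$ and $D(x)\le\min(1,(2m|x|)^{-2})$.

Fix $j$. Call $i\ne j$ a neighbor of $j$ if $t_i=|X_i-X_j|\le1/m$. For a neighbor $i$, let

$$h_i(x)=D(x-X_j)\,\frac{\sin^2\pi(x-X_i)}{\sin^2\pi(X_j-X_i)} .$$

This polynomial has degree at most $m$, equals one at $X_j$, and vanishes at $X_i$. With $t=|x-X_j|$,

$$\sqrt{h_i(x)}\le\min\Big(1,\frac1{2mt}\Big)\frac{\pi(t+1/m)}{2t_i}\le\frac3{mt_i}.$$

Let $\Gamma_j$ be the product of $3/(mt_i)$ over the neighbors of $j$. By independence,

$$E\,\Gamma_j^{1/2}\le(1+4\sqrt3/m)^n\le e^{7k}.$$

So with probability at least $1-ne^{-k}\ge1-1/n$, we have $\Gamma_j\le e^{16k}$ for all $j$. On this event each $j$ has at most $16k$ neighbors, because each factor of $\Gamma_j$ is at least three.

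Put $q_j(x)=D(x-X_j)^{24k}\prod_ih_i(x)$, with the product taken over the neighbors of $j$. Its degree is at most $40km\le80n$, and $\|q_j\|\le e^{32k}$. It equals one at $X_j$ and vanishes at the neighbors. At the other sample points it lies between $0$ and $4^{-24k}e^{32k}\le n^{-2}$.

The matrix $(q_j(X_i))$ therefore differs from the identity by at most $1/n$ in the maximum row sum norm. Hence each vector in $[-1,1]^n$ is interpolated by a combination of the $q_j$ with coefficients bounded by two. The supremum norm of this combination is at most $2ne^{32k}\le n^{66}$ for large $n$. □

## REFERENCES

Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Ann. Statist.*, **19**, 1316–1346.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*, **19**, 633–667.

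Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.*, **10**, 1174–1176.

Lifshits, M. A. and Podchishchailov, A. A. (2024). Asymptotic distribution of the derivative of the taut string accompanying Wiener process. arXiv:2411.04690.

Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.*, **125**, 401–427.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.*, **25**, 2547–2554.

Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.*, **58**, 497–520.

Oates, C. J., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration. *J. R. Statist. Soc. B*, **79**, 695–718.

Peng, H. and Schick, A. (2004). Estimation of linear functionals of bivariate distributions with equal, but unknown, marginals: the minimum chi-square approach. *Statist. Decisions*, **22**, 301–318.

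Peng, H. and Schick, A. (2005). Efficient estimation of linear functionals of a bivariate distribution with equal, but unknown, marginals: the least squares approach. *J. Multivariate Anal.*, **95**, 385–409.

Polyanskiy, Y. and Wu, Y. (2021). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.*, **56**, 1168–1186.
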